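# A Short Proof of Efficient Learning in Strategic Pricing Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stern and Birge [2018] consider competing firms that estimate linear demand by least squares, best-respond to forecasts of rival prices, and add noise with variance of order $t^{-1/2}$. Their main theorem bounds the regret due to learning by $O(\sqrt T\log T)$. This paper gives a short, self-contained proof that uses no eigenvalues and no matrix concentration. It rests on one scalar exponential inequality, averaged over a small ball. As in the original, demand shocks are light-tailed, best responses lie inside a bounded price interval, and forecasts are weighted averages of past prices that satisfy a recency condition. Our recency condition is weaker than the original one when each firm's cross-price effects share a sign. With mixed signs it uses their absolute values, and an example shows that the original statement is false without such a correction.

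**Keywords:** Dynamic pricing, competition, least squares, random dithering, regret

## 1 Introduction

A firm that does not know its demand curve must vary its price to learn it, and each variation costs revenue. Under competition, one firm's estimation errors also move the prices to which its rivals respond. Stern and Birge [2018, Theorem 4.7] show that a simple policy handles both difficulties. If every firm adds suitably decaying noise to its estimated best response, the expected squared distances between prices and the complete-information Nash equilibrium sum to $O(\sqrt T\log T)$ over $T$ periods.

Most of their proof concerns the estimation error. It bounds the conditional mean and the matrix variance of the empirical Fisher information, and then applies the matrix Freedman inequality of Tropp [2011] to control the smallest eigenvalue. It next imports two results from Keskin and Zeevi [2014]: a deviation inequality for least squares given that eigenvalue, and the integration of the resulting tail bound.

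We show that all of this can be replaced by two short steps. First, dithering exposes any *fixed* wrong parameter. After $n$ periods, a parameter at a bounded distance $r$ from the truth fits the data as well as the truth does with probability at most $e^{-\kappa\sqrt n\,r^2}$. Second, the least-squares estimate does fit as well as the truth, and on average the points within $n^{-1/2}$ of it fit almost as well. That ball has only polynomially small volume, which forces $\sqrt n\,r^2=O(\log n)$. An induction, essentially that of Stern and Birge, then passes from estimates to prices. The only tools are conditioning, Tonelli's theorem, and the Jensen, Cauchy–Schwarz, and triangle inequalities.

We keep the original estimator, policy, noise assumptions, and rate. The forecast condition needs one correction, which matters only when a firm faces both substitutes and complements. Section 4.4 explains the correction and shows that the theorem fails without it. The second model of Stern and Birge, a finite game in which firms choose not to learn, is independent of this theorem and is not treated here.

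## 2 Literature Review

Random dithering of prices was proposed by Lobo and Boyd [2003]. For a monopolist, Keskin and Zeevi [2014] obtain regret $O(\sqrt T\log T)$ for least-squares policies with enough price dispersion. Walton and Zhang [2020] obtain the same rate almost surely for dithered prices and generalized linear demand. Both first bound the smallest eigenvalue of the information matrix and then bound the estimation error in terms of it, in the tradition of Lai and Wei [1982]. The self-normalized inequality of Abbasi-Yadkori et al. [2011] can supply the second step for sub-Gaussian shocks, but it still requires the first.

Under competition, the closest later work is Wu and Zeevi [2026]. They prove an $O(\sqrt T\log T)$ bound for dithered least squares with bounded shocks, substitute products, convex parameter sets, and a regularity condition. Li et al. [2024] reach order $\sqrt T$ with a different policy, in which estimation is followed by gradient steps.

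Our ingredients come from statistics. Bounding an estimator through exponential moments of its excess loss is the method of Ibragimov and Has'minskii [1981] and Zhang [2006]. Ziemann [2024] is closest in spirit: he uses Zhang's approach to avoid the lower tail of the empirical covariance in Gaussian autoregression. Foster and Rakhlin [2020] use excess squared loss to control conditional prediction errors in contextual bandits. Integrating an exponential bound over the parameter is the method of mixtures, as in Abbasi-Yadkori et al. [2011]. Shrinking an estimator toward the truth by convexity is also a standard device (see van de Geer [2002]). The contribution here is to combine these ideas into a complete elementary proof of the pricing theorem.

## 3 Setup and Notation

There are $N$ firms and $T\ge2$ periods. In period $t$, firm $i$ publicly posts a price $p_{it}\in P=[l,u]$, where $0<l<u$, and privately observes the demand

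$$d_{it}=\alpha_i+\beta_ip_{it}+\sum_{j\ne i}\gamma_{ij}p_{jt}+\epsilon_{it}=\theta_i^\top x_t+\epsilon_{it},\qquad x_t=(1,p_{1t},\dots,p_{Nt})^\top .$$

The unknown state $\theta=(\theta_1,\dots,\theta_N)$ lies in a compact set $\Theta$, and $\Theta_i$ is the set of possible values of $\theta_i$. These sets need not be convex. With $\|\cdot\|$ the Euclidean norm, $\|x_t\|\le R:=\sqrt{1+Nu^2}$.

Let $\mathcal F_t$ be the history of all prices and demands through period $t$, and let $\mathbb E_t$ and $\mathrm{Var}_t$ be conditional on it. The shock $\epsilon_{it}$ is independent of $(\mathcal F_{t-1},p_t)$. Its law does not change over time, has mean zero, and has a finite moment generating function near zero. The logarithm of that function is smooth near zero and vanishes at zero together with its derivative. Hence there are $a,b>0$ such that

$$\mathbb E\,e^{\xi\epsilon_{it}}\le e^{b\xi^2}\qquad\text{for }|\xi|\le a. \tag{3.1}$$

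## 4 Efficient Learning with Least Squares and Dithering

A strategy consists of an estimate, a forecast, and a pricing rule.

*Estimate.* In period $t$, firm $i$ computes the minimizer $\hat\theta_{it}$ of $\sum_{s<t}(d_{is}-\omega^\top x_s)^2$ over $\omega\in\mathbb R^{N+1}$. Its estimate $\vartheta_{it}$ is a point of $\Theta_i$ nearest to $\hat\theta_{it}$. When the minimizer is not unique, $\vartheta_{it}$ may be any point of $\Theta_i$ determined by the history.

*Forecast.* The first forecast $p_1^e\in P^N$ is arbitrary. Afterwards $p_t^e=\sum_{s<t}\lambda_s^tp_s$, where the weights are nonnegative, sum to one, and are fixed before selling begins. Firms may use different weights, and we suppress the firm index.

*Price.* The firm charges $p_{it}=\varphi(\vartheta_{it},p_t^e)+\nu_{it}$, where $\nu_{it}$ is the dither and $\varphi$ is the revenue-maximizing response,

$$\varphi(\theta_i,p)=\frac{\alpha_i+\sum_{j\ne i}\gamma_{ij}p_j}{-2\beta_i}.$$

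Define

$$q=\max_{\theta\in\Theta,\ i}\ \frac{\sum_{j\ne i}|\gamma_{ij}|}{-2\beta_i},\qquad h(t)=\frac{\log t}{\sqrt t}\le1 .$$

We call the strategies *admissible* if the following conditions hold.

**(A1)** Best responses are well defined and interior: $\beta_i<0$ and $\varphi(\theta_i,p)\in(l,u)$ for all $\theta_i\in\Theta_i$ and $p\in P^N$.

**(A2)** Given $\mathcal F_{t-1}$, the dithers $\nu_{1t},\dots,\nu_{Nt}$ are independent, have mean zero, and keep prices in $P$.

**(A3)** There are $\delta\in(0,1)$ and $\bar T\ge2$ such that, for every firm and all $t\ge\bar T$,

$$q^2\sum_{s<t}\lambda_s^th(s)\le\delta^2h(t),\qquad \lambda_1^t\le h(t).$$

The amount of dithering is governed by constants $c_i,C_i>0$ such that, almost surely,

$$\frac{c_i}{\sqrt t}\le\mathrm{Var}_{t-1}(p_{it})\le\frac{C_i}{\sqrt t}\qquad\text{for all }i\text{ and }t<T. \tag{4.1}$$

All constants below depend only on $N,P,\Theta,a,b,c_i,C_i,\delta$, and $\bar T$. In particular, they do not depend on $\theta$, $t$, or $T$.

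### 4.1 Measuring Regret

As $p$ ranges over $P^N$, the response $\varphi(\theta_i,p)$ fills a closed interval of length $(u-l)\sum_{j\ne i}|\gamma_{ij}|/(-2\beta_i)$. By (A1) this interval lies in $(l,u)$, so compactness gives $q<1$. The joint best-response map is therefore a contraction of $P^N$ in the maximum norm. Its fixed point is the Nash equilibrium $p^{NE}$. The *regret due to learning* of firm $i$ is

$$\Delta_i(\theta,T)=-\beta_i\sum_{t=1}^T\mathbb E\big[(p_{it}-p_i^{NE})^2\big].$$

### 4.2 Bounding the Estimation Error

Fix a firm $i$ and a sample size $1\le n<T$. The squared loss of the parameter $\theta_i+v$ exceeds that of the true parameter by

$$L(v)=\sum_{s=1}^n\Big[(v^\top x_s)^2-2\epsilon_{is}\,v^\top x_s\Big].$$

This is a convex quadratic function of $v$ with $L(0)=0$. We first consider a fixed $v$. Set

$$c=\min\{1,c_1,\dots,c_N\},\qquad \eta=\min\Big\{\frac a{4R},\frac1{8b},\frac1{2R^2}\Big\},\qquad \kappa=\frac{\eta c}{8R^2}.$$

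**Lemma 4.1.** Under (A2) and (4.1), every fixed $v$ with $\|v\|\le2$ satisfies

$$\mathbb E\,e^{-\eta L(v)}\le e^{-\kappa\sqrt n\,\|v\|^2}.$$

*Proof.* Fix $s\le n$. Write $v=(v_0,w)\in\mathbb R\times\mathbb R^N$, $z=v^\top x_s$, and $m=\mathbb E_{s-1}p_s\in P^N$. The dithers are conditionally uncorrelated, so

$$\mathbb E_{s-1}z^2=(v_0+w^\top m)^2+\sum_jw_j^2\,\mathrm{Var}_{s-1}(p_{js})\ge\frac c{\sqrt n}\Big[(v_0+w^\top m)^2+\|w\|^2\Big]\ge\frac{c\,\|v\|^2}{2R^2\sqrt n}.$$

For the last step, Cauchy–Schwarz applied to $v_0=(v_0+w^\top m)-w^\top m$ shows that $v_0^2$ is at most $R^2$ times the bracket. The same bound is immediate for $\|w\|^2$.

Since $|z|\le2R$, we have $|2\eta z|\le a$ and $\eta z^2/2\le1$. By (3.1) and the inequality $e^{-y}\le1-y/2$ on $[0,1]$,

$$\mathbb E\big[e^{-\eta(z^2-2\epsilon_{is}z)}\,\big|\,\mathcal F_{s-1},p_s\big]\le e^{-\eta z^2+4b\eta^2z^2}\le e^{-\eta z^2/2}\le1-\frac{\eta z^2}4 .$$

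Combining the two displays gives

$$\mathbb E_{s-1}\,e^{-\eta(z^2-2\epsilon_{is}z)}\le1-\frac{\kappa\|v\|^2}{\sqrt n}\le e^{-\kappa\|v\|^2/\sqrt n}.$$

The right side is deterministic, so conditioning successively for $s=n,\dots,1$ proves the lemma. □

The estimation error is random, so it cannot be substituted for $v$ in the lemma. We average over a small ball instead.

**Proposition 4.2.** Under (A2) and (4.1), there is a constant $K_0$ such that

$$\mathbb E\,\|\vartheta_{it}-\theta_i\|^2\le K_0\,h(t)\qquad\text{for all }i\text{ and }2\le t\le T.$$

*Proof.* Let $n=t-1$ and $D=\max\{2,\operatorname{diam}\Theta_i\}$. We first choose a random vector $\hat v$ with

$$\|\hat v\|\le1,\qquad L(\hat v)\le0,\qquad \|\vartheta_{it}-\theta_i\|\le D\|\hat v\|. \tag{4.2}$$

If the least-squares minimizer is unique, take $\hat v=(\hat\theta_{it}-\theta_i)/\max\{1,\|\hat\theta_{it}-\theta_i\|\}$. Convexity and $L(\hat\theta_{it}-\theta_i)\le L(0)=0$ give $L(\hat v)\le0$. The nearest point $\vartheta_{it}$ lies within both $2\|\hat\theta_{it}-\theta_i\|$ and $\operatorname{diam}\Theta_i$ of $\theta_i$, which gives the third inequality. If the minimizer is not unique, then $x_1,\dots,x_n$ do not span $\mathbb R^{N+1}$. Gram–Schmidt then supplies a unit vector $\hat v$ orthogonal to all of them, and (4.2) holds with $L(\hat v)=0$.

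Put $F(v)=\kappa\sqrt n\,\|v\|^2-\eta L(v)$, and let $B$ be the ball of radius $n^{-1/2}$ centered at $\hat v$. Since $F$ is quadratic,

$$F(\hat v+w)=F(\hat v)+\nabla F(\hat v)^\top w+\kappa\sqrt n\,\|w\|^2-\eta\sum_{s=1}^n(w^\top x_s)^2 .$$

Over $\|w\|\le n^{-1/2}$, the linear term averages to zero and $\eta\sum_s(w^\top x_s)^2\le\eta R^2\le1$. By (4.2), the average of $F$ over $B$ is therefore at least $\kappa\sqrt n\,\|\hat v\|^2-1$. Jensen's inequality and the inclusion $B\subseteq\{\|v\|\le2\}$ give

$$e^{\kappa\sqrt n\,\|\hat v\|^2-1}\le\frac1{\operatorname{vol}B}\int_Be^{F(v)}\,dv\le\frac1{\operatorname{vol}B}\int_{\|v\|\le2}e^{F(v)}\,dv .$$

Neither $\operatorname{vol}B$ nor the last domain of integration is random, and $\mathbb E\,e^{F(v)}\le1$ on that domain by Lemma 4.1. By Tonelli's theorem, the expectation of the right side is at most the ratio of the two volumes:

$$\mathbb E\,e^{\kappa\sqrt n\,\|\hat v\|^2-1}\le(2\sqrt n)^{N+1}. \tag{4.3}$$

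A second use of Jensen's inequality, together with (4.2), yields

$$\mathbb E\,\|\vartheta_{it}-\theta_i\|^2\le D^2\,\frac{1+(N+1)\log(2\sqrt n)}{\kappa\sqrt n}.$$

Since $t\ge2$ and $t/2\le n<t$, this is at most a constant times $h(t)$. □

### 4.3 Low Regret under Dithering

It remains to check that best responses do not amplify these errors.

**Theorem 4.3.** If the firms use admissible strategies satisfying (4.1), then there is a constant $M$ such that

$$\mathbb E\big[(p_{it}-p_i^{NE})^2\big]\le M^2\,\frac{\log t}{\sqrt t}\qquad\text{for all }\theta\in\Theta,\text{ all }i,\text{ and }2\le t<T.$$

Consequently, $\sup_{\theta\in\Theta}\Delta_i(\theta,T)=O(\sqrt T\log T)$ for every firm $i$.

*Proof.* Write $\|X\|_{L^2}=(\mathbb EX^2)^{1/2}$ and $y_t=\max_i\|p_{it}-p_i^{NE}\|_{L^2}$, so that $y_t\le u-l$. Let $2\le t<T$. Because $p_i^{NE}=\varphi(\theta_i,p^{NE})$ and the weights sum to one,

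$$p_{it}-p_i^{NE}=\sum_{j\ne i}\frac{\gamma_{ij}}{-2\beta_i}\sum_{s<t}\lambda_s^t\,(p_{js}-p_j^{NE})+\big[\varphi(\vartheta_{it},p_t^e)-\varphi(\theta_i,p_t^e)\big]+\nu_{it}.$$

The own-price coefficient is negative throughout the compact convex set $\operatorname{conv}(\Theta_i)\times P^N$, so $\varphi$ is smooth and hence Lipschitz there. By Proposition 4.2, the bracket has $L^2$ norm $O(\sqrt{h(t)})$. By (4.1), so does $\nu_{it}$. The triangle inequality gives a constant $K$ with

$$\|p_{it}-p_i^{NE}\|_{L^2}\le q\sum_{s<t}\lambda_s^t\,y_s+K\sqrt{h(t)}. \tag{4.4}$$

Choose $M\ge(K+u-l)/(1-\delta)$ large enough that $M\sqrt{h(t)}\ge u-l$ for $2\le t\le\bar T$. We show by induction that $y_t\le M\sqrt{h(t)}$ for $2\le t<T$. For $t\le\bar T$, this holds by the choice of $M$. For $t>\bar T$, the induction hypothesis, Cauchy–Schwarz, and (A3) give

$$q\sum_{s<t}\lambda_s^t\,y_s\le(u-l)\lambda_1^t+qM\Big(\sum_{s<t}\lambda_s^th(s)\Big)^{1/2}\le(u-l+\delta M)\sqrt{h(t)}.$$

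Substituting this into (4.4) for each firm completes the induction.

Periods $1$ and $T$ each contribute at most $(u-l)^2$ to the sum of squared price errors, and $\sum_{t\le T}h(t)\le2\sqrt T\log T$. Thus

$$\Delta_i(\theta,T)\le2|\beta_i|\Big[(u-l)^2+M^2\sqrt T\log T\Big],$$

and $|\beta_i|$ is bounded on $\Theta$. □

### 4.4 Scope and Managerial Implications

This subsection compares our hypotheses with the original ones and is not used in the proof. The demand model, the estimator, and conditions (A1), (A2), and (4.1) are those of Stern and Birge. We do not need their additional restriction $|\sum_{j\ne i}\gamma_{ij}|\le-\beta_i$.

They describe forecasts as lying in the convex hull of past prices, although they display the constraint $\sum_s\lambda_s^t\le1$. We follow the convex-hull description, which their proof also uses. If the weights summed to $1/2$, a firm facing constant prices $p^{NE}$ would keep responding to $p^{NE}/2$.

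Their recency condition is that, for $t\ge\bar T$,

$$\Gamma\sum_{s<t}\lambda_s^th(s)\le\delta^2h(t),\quad \lambda_1^t\le(1-\delta)h(t),\quad\text{where }\ \Gamma=2\max_{\theta,i}\Big(\frac{\sum_{j\ne i}\gamma_{ij}}{-2\beta_i}\Big)^2<\delta^2<1. \tag{4.5}$$

This implies (A3) whenever $q^2\le\Gamma$. If each firm's cross-price effects share a sign, as they do in any duopoly, then $\Gamma=2q^2$. The same identity holds for arbitrary signs once $\gamma_{ij}$ is replaced by $|\gamma_{ij}|$ in the definition of $\Gamma$. In both cases Theorem 4.3 contains their Theorem 4.7.

Theorem 4.3 also covers their three named forecasts under every sign pattern: the previous price, a moving average over a fixed window, and normalized exponential smoothing. For each of these, the weight on lag $k$ is bounded by a geometric sequence in $k$, uniformly in $t$. The ratio $h(t-k)/h(t)$ is at most $\sqrt{k+1}$ and tends to one for fixed $k$. Dominated convergence gives $\sum_s\lambda_s^th(s)/h(t)\to1$, and $\lambda_1^t$ decays at least geometrically. Hence (A3) holds for any $\delta\in(q,1)$.

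For general forecasts, the signed sum in (4.5) cannot be retained. Opposite effects can cancel in $\Gamma$, which then permits very stale forecasts.

**Example 4.4.** Let $N=3$ and $P=[1,3]$. Let $\Theta$ be the single point with all $\beta_i=-1/2$ and best responses

$$\varphi(\theta_1,p)=1.98+0.5p_2-0.49p_3,\qquad \varphi(\theta_2,p)=1.98+0.5p_1-0.49p_3,\qquad \varphi(\theta_3,p)=2 .$$

These lie in $[1.01,2.99]$, and $p^{NE}=(2,2,2)$. Use independent dithers $\pm0.01\,t^{-1/4}$ with equally likely signs. Let $p_1^e=(3,3,2)$ and $p_t^e=p_{\lceil t/32\rceil}$ for $t\ge2$.

Conditions (A1), (A2), and (4.1) hold, as does $|\sum_{j\ne i}\gamma_{ij}|\le-\beta_i$. Moreover, $\Gamma=2\cdot10^{-4}$ and $h(\lceil t/32\rceil)\le\sqrt{32}\,h(t)$, so (4.5) holds with $\delta=1/2$ and $\bar T=33$.

However, the common bias $\mu_t=\mathbb Ep_{1t}-2=\mathbb Ep_{2t}-2$ satisfies $\mu_1=1/2$ and $\mu_t=\mu_{\lceil t/32\rceil}/2$ for $t\ge2$. For $32^{k-1}<t\le32^k$, this gives $\mu_t=2^{-k-1}\ge t^{-1/5}/4$. Therefore

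$$\Delta_1(\theta,T)\ge\tfrac12\sum_{t\le T}\mu_t^2\ge T^{3/5}/32,$$

which is not $O(\sqrt T\log T)$.

For a manager, the proof separates two requirements. Learning demand needs only enough independent price variation, since Proposition 4.2 uses neither the forecasts nor the best-response rule. Approaching equilibrium at the same rate also needs recent forecasts. How recent they should be depends on the total magnitude of the cross-price effects, and their net sum is not a safe guide.

## 5 Conclusion

For admissible dithering strategies, the $O(\sqrt T\log T)$ bound follows from a one-period exponential inequality, an average over a ball, and an induction. The empirical information matrix never has to be analyzed. The proof also shows where each part of the estimation rate $\log t/\sqrt t$ comes from. The denominator is the accumulated variance of the dithers, and the numerator is the logarithm of the volume ratio in (4.3).
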